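# Interlacing Families with High Probability and the Definiteness of Wasserstein Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernels built from optimal transport are indefinite in general, yet their Gram matrices often come out positive definite. Togninalli et al. observed this for the continuous Wasserstein Weisfeiler–Lehman (WWL) kernel, attributed it to standardised high-dimensional attributes, and asked for bounds that guarantee it. We derive such bounds from a general theorem on random matrices: if a kernel matrix of independent samples satisfies a standard concentration inequality, then with high probability *every* eigenvalue is close to the corresponding root of the expected characteristic polynomial. The kernel is otherwise arbitrary, and the samples need not be identically distributed. This turns the method of interlacing families from an existence argument into a description of the typical spectrum. For a fixed graph with $m$ Gaussian attributes per node, we deduce that WWL matrices either remain definite for exponentially many samples or lose definiteness at $(\gamma^*+o(1))m$ samples, with $\gamma^*$ explicit. We also show that $c\,mn^{1-2/m}$ Gaussian clouds of $n$ points in $\mathbb R^m$ typically form an exactly Euclidean set under the 2-Wasserstein distance.

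## 1 Introduction

Optimal transport is a common way to compare graphs and point clouds. The WWL kernel of Togninalli et al. [1] propagates node attributes along edges and exponentiates the Wasserstein distance between the resulting node embeddings. For categorical labels it is positive definite. For continuous attributes no such guarantee holds, because Wasserstein distances are not of negative type even over the plane [2, 3]. Nevertheless, after standardisation, all distance matrices computed in [1] were conditionally negative definite. The authors conjectured that high dimension and standardisation are responsible, and they left the search for theoretical bounds open. Feragen and Hauberg [4] posed a related question for geodesic kernels.

The question concerns the smallest eigenvalue of a random kernel matrix, and existing tools have two limitations here. (1) Precise results need special structure: a fixed kernel and distribution [5], a function of one inner product [6, 7], a sample covariance model [8], or a Gaussian matrix or independent sum [9, 10]. A Wasserstein distance in growing dimension has none of these forms. (2) Bounds for general kernels [11] lose constants and logarithms, so they cannot locate a change of sign.

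We take a different route, through the expected characteristic polynomial. Marcus, Spielman and Srivastava [12] showed that its roots bound the eigenvalues of *some* realisation of a random matrix. As the survey [13] notes, their method gives no estimate of how likely such a realisation is. We prove an estimate that is strong enough to be combined with concentration of measure. Our contributions are the following.

- We prove a quantitative form of the interlacing method (Theorem 1) and use it to locate all eigenvalues of any concentrated kernel matrix, including edges and outliers (Theorem 2).
- We show that random samples from the quotient of Euclidean space by any finite orthogonal group are exactly Euclidean, up to a sample size proportional to their mean squared distance (Theorem 4).
- We prove the conjecture of [1] for independent Gaussian attributes and determine the sharp sample size at which it fails (Theorem 5).

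## 2 Background: Wasserstein graph kernels and expected characteristic polynomials

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius (Hilbert–Schmidt) norms. Eigenvalues $\lambda_1\le\dots\le\lambda_N$ are listed with multiplicity. The positive constants $c,C$ are absolute unless stated otherwise.

### 2.1 Wasserstein graph kernels

Consider a graph with $n$ nodes, none of them isolated, and edge weights in $[0,1]$. Unweighted edges have weight $1$. Its propagation matrix $P$ is given by
$$(Pa)(u)=\frac12\Big(a(u)+\frac1{\deg u}\sum_{v\sim u}w(u,v)\,a(v)\Big).$$
Given attributes $A\in\mathbb R^{n\times m}$ and a number of iterations $H\ge0$, the embedding $x_u$ of node $u$ concatenates the $u$-th rows of $A,PA,\dots,P^HA$. The *graph Wasserstein distance* (GWD) is the 1-Wasserstein distance, with Euclidean ground cost, between the uniform distributions on the node embeddings of two graphs. The WWL kernel is $\exp(-\beta\cdot\mathrm{GWD})$ with $\beta>0$.

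For a symmetric $N\times N$ matrix $\mathbf D$ with zero diagonal, define the *margin*
$$\operatorname{mar}(\mathbf D)=\min\Big\{-c^\top\mathbf Dc:\ \sum_ic_i=0,\ |c|=1\Big\}.$$
The matrix is *conditionally negative definite* (cnd) if its margin is nonnegative. By Schoenberg's theorems [14], this holds if and only if $(e^{-\beta\mathbf D_{ij}})$ is positive semidefinite for all $\beta>0$, and if and only if the $\mathbf D_{ij}$ are squared Euclidean distances. If the margin is negative, $(e^{-\beta\mathbf D_{ij}})$ is indefinite for all small $\beta$.

### 2.2 Expected characteristic polynomials

**Definition 1 (Sample matrix).** Let $X_1,\dots,X_N$ be independent random elements. A *sample matrix* is a real symmetric $N\times N$ matrix $K$ whose entry $K_{ij}$ is a function of $(X_i,X_j)$ with finite moments of all orders. The function may depend on $i$ and $j$. We write $p(z)=\mathbb E\det(K-zI)$.

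**Proposition 1** ([12, Theorem 4.1 and Corollary 4.4]). *If $v_1,\dots,v_N$ are independent, finitely supported random vectors, then $\mathbb E\det(zI-\sum_iv_iv_i^\top)$ has only real roots.*

A probability measure on $\mathbb R^d$ is *strongly log-concave* if it has a density $e^{-V}$ with $V(x)-|x|^2/2$ convex, the value $+\infty$ being allowed. This class contains the standard Gaussian and is closed under products and conditioning on convex sets. Its members satisfy the Gaussian logarithmic Sobolev inequality [15]. Consequently, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Moreover, by [16], every integrable locally Lipschitz $f$ satisfies
$$\mathbb E\,e^{f-\mathbb Ef}\le\mathbb E\,e^{|\nabla f|^2}.\tag{1}$$

## 3 Eigenvalues of sample matrices

Our argument has three steps: (1) bound from below the probability that $K$ and $p$ have equally many eigenvalues and roots below a given point, (2) compare this bound with concentration, and (3) compute the relevant root of $p$. All proofs are in the Appendix.

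### 3.1 Locating every eigenvalue

The first result needs no concentration.

**Theorem 1.** *For every sample matrix $K$, the polynomial $p$ has only real roots $\rho_1\le\dots\le\rho_N$. Let $x\in\mathbb R$ satisfy $p(x)\ne0$. Let $\mathcal E_x$ be the event that $K-xI$ is invertible and $K$ has as many eigenvalues below $x$ as $p$ has roots below $x$. Then*
$$\mathbb E\big[\,|\det(K-xI)|\;\mathbf 1_{\mathcal E_x}\big]\ \ge\ |p(x)|.$$

Real-rootedness and the fact that $\mathcal E_x$ is nonempty follow from the method of [12]. The inequality is the new part.

**Definition 2 (Concentration).** A random symmetric $N\times N$ matrix $K$ is *$L$-concentrated* if every function $F$ that is 1-Lipschitz in the Frobenius norm satisfies
$$\mathbb E\,e^{\theta(F(K)-\mathbb EF(K))}\le e^{\theta^2L^2/N}\qquad\text{for }|\theta|\le N/L.$$

By Markov's inequality, this implies
$$\mathbb P\big(F(K)-\mathbb EF(K)\ge Lt\big)\le\exp\big(-N\min\{t^2/4,\;t/2\}\big).\tag{2}$$
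For a Gaussian Wigner matrix, $L$ is of the order of the width of the spectrum. Adding a deterministic matrix does not change $L$. Our main theorem is the following.

**Theorem 2.** *If a sample matrix $K$ is $L$-concentrated, then*
$$\max_{1\le k\le N}|\mathbb E\lambda_k(K)-\rho_k|\le70\,L\,N^{-1/8}.$$
*Moreover, $\max_k|\lambda_k(K)-\rho_k|\le71\,LN^{-1/8}$ with probability at least $1-2Ne^{-N^{3/4}/4}$.*

Nothing is assumed about the mean, the norm or the variance profile of $K$. Some concentration is necessary: a diagonal matrix with independent uniform entries in $[0,1]$ has $p(z)=(1/2-z)^N$.

Concentration can be checked one sample at a time. Similar gradient estimates were used to bound the norm of inner-product kernel matrices in [7, 17].

**Lemma 1.** *Let the $X_i$ be strongly log-concave in $\mathbb R^d$, and let the entries of the sample matrix $K$ be locally Lipschitz. Let $J_i$ be the $d\times N$ matrix with columns $\nabla_{X_i}K_{ij}$. Suppose that*
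$$\mathbb P(|J_ic|>b+\kappa t)\le2e^{-t^2/2}$$
*for all $i$, all unit vectors $c$ and all $t\ge0$. Then $K$ is $L$-concentrated with $L=C(b\sqrt N+\kappa N)$.*

### 3.2 Computing the margin

Now let $X,Y,X_1,\dots,X_N$ be i.i.d. with law $\mu$, and let $D$ be a symmetric function such that $D(X,Y)$ has finite moments. Let $\mathbf D$ have zero diagonal and off-diagonal entries $D(X_i,X_j)$. Put $\bar D(x)=\mathbb ED(x,Y)$ and $\delta=\mathbb ED(X,Y)$, and define
$$K_{ij}=-\mathbf D_{ij}+\bar D(X_i)+\bar D(X_j)-\delta.\tag{3}$$
Let $T$ be the integral operator on $L^2(\mu)$ with kernel $-D(x,y)+\bar D(x)+\bar D(y)-\delta$, and let $\tau_k$ be its eigenvalues. Call $s>0$ *admissible* if $1+\tau_ks>0$ for all $k$, and set
$$\zeta_N=\sup_{s\text{ admissible}}\Big(\delta-\frac Ns-\sum_k\frac{\tau_k^2s}{1+\tau_ks}\Big).\tag{4}$$

**Lemma 2.** *For the matrix (3) we have $p(z)=\chi_N(\delta-z)$, where*
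$$\sum_{j\ge0}\chi_j(a)\frac{t^j}{j!}=e^{at}\prod_k(1+\tau_kt)e^{-\tau_kt}.\tag{5}$$
*For $N\ge2$, the smallest root of $p$ satisfies $\zeta_N\le\rho_1\le\zeta_N+17(\delta-\rho_1)/\sqrt N$.*

Together with Theorem 2, formula (5) gives a universality statement: up to $O(LN^{-1/8})$, the entire spectrum depends only on $\delta$ and the eigenvalues of $T$. The eigenfunctions play no role. Expression (4) has the form of the $R$-transform formula for a spectral edge in free probability, and the lower bound on $\rho_1$ is analogous to the root bounds of [18].

**Theorem 3.** *Suppose that $N\ge3$ and that the matrix (3) is $L$-concentrated. Then:*

*(a) $\operatorname{mar}(\mathbf D)\ge\delta-16L$ with probability at least $1-e^{-N}$;*

*(b) $|\operatorname{mar}(\mathbf D)-\zeta_{N-1}|\le CLN^{-1/8}$ with probability at least $1-2Ne^{-N^{3/4}/4}$.*

## 4 From eigenvalues to definite kernels

### 4.1 Quadratic matching distances

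For a finite group $\Gamma\subset O(d)$, let $d_\Gamma(x,y)=\min_{g\in\Gamma}|x-gy|$.

**Theorem 4.** *Let $\mu$ be strongly log-concave and $\Gamma$-invariant, and let $D=d_\Gamma^2/2$. Then the matrix (3) is $C(\sqrt{N\delta}+N)$-concentrated. In particular, with probability at least $1-e^{-N}$, a sample of $N=\lfloor c\delta\rfloor$ points with the distance $d_\Gamma$ embeds isometrically into Euclidean space. If $\mu$ is the standard Gaussian, then $\delta\ge\frac d2|\Gamma|^{-2/d}$.*

The constants depend on neither the group nor the dimension. By Theorem 3(b), formula (4) gives the margin up to $o(\delta)$ whenever $N\to\infty$ and $N=o(\delta^{8/7})$. Two cases are of particular interest.

- *Point clouds.* Let $\Gamma$ permute $n$ points of $\mathbb R^m$. Then $d_\Gamma$ is $\sqrt n$ times the 2-Wasserstein distance, so $c\,mn^{1-2/m}$ Gaussian clouds are typically exactly Euclidean.
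- *Graph matching.* Let $\Gamma$ relabel the nodes of a complete graph with independent Gaussian edge weights. Then $d_\Gamma$ is the quadratic assignment distance, and $cn^2$ such graphs are typically exactly Euclidean.

### 4.2 The continuous WWL kernel

For WWL, the answer depends on the graph. Define
$$M_{uv}=\sum_{h=0}^H(P^h)^\top e_ue_v^\top P^h,\qquad \nu_u=\operatorname{tr}M_{uu}\ge1.$$
With standard Gaussian attributes, $\mathbb E|x_u|^2=m\nu_u$. We call a graph *tied* if $\nu_u=\nu_v$ for some $u\ne v$. Every graph with a nontrivial automorphism is tied, and so is every graph when $H=0$.

For a tied graph, let $\mathcal S$ be the group of node permutations that preserve $\nu$. For $Z\in\mathbb R^{n\times n}$, put
$$\ell_\pi(Z)=\frac1n\sum_u\frac{\langle M_{u\pi(u)},Z\rangle}{\sqrt{2\nu_u}},\qquad\Phi(Z)=\max_{\pi\in\mathcal S}\ell_\pi(Z).$$
Let $Z$ have independent standard Gaussian entries. The maximiser is almost surely unique (Appendix A.7). Let $\bar\pi_{uv}$ be the probability that it maps $u$ to $v$, and define
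$$\omega=\frac1n\sum_u\sqrt{2\nu_u},\qquad B=\mathbb E[Z\,\Phi(Z)],\qquad\sigma^2=\operatorname{Var}\Phi(Z)-\|B\|_F^2,$$
$$Q_{uv}=\frac{\bar\pi_{uv}}{4n(2\nu_u)^{3/2}},\qquad\Xi_{uv}=2\langle M_{uu},M_{vv}\rangle.$$
The matrices $B$ and $Q$ are symmetric, because $\ell_\pi(Z^\top)=\ell_{\pi^{-1}}(Z)$. Let $b_1,\dots,b_n$ be the eigenvalues of $B$. Let $(0,s_+)$ be the set of $s>0$ such that $1+bs>0$ for every eigenvalue $b$ of $B$ or of $Q\Xi$. Finally, set
$$\psi(s)=\omega s-\sigma^2s^2-\sum_{k=1}^n\frac{(b_ks)^2}{1+b_ks},\qquad\gamma^*=\sup_{0<s<s_+}\psi(s).\tag{6}$$

**Theorem 5.** *Fix $H$ and a finite family of graphs. Choose any $G_1,\dots,G_N$ from the family, and give all their nodes independent standard Gaussian attributes in $\mathbb R^m$. Let $\mathbf D$ be the GWD matrix, and let $m\to\infty$.*

*(a) If $N=o(\sqrt m)$, then $\mathbf D$ is cnd with probability tending to one.*

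*(b) If no graph in the family is tied, the same holds for $N\le e^{cm}$, where $c>0$ depends on the family and on $H$.*

*(c) Suppose that all $G_i$ equal one tied graph and that $N/m\to\gamma\in(0,\infty)$. Then $0<\gamma^*<\infty$, and in probability*
$$\frac{\operatorname{mar}(\mathbf D)}{\sqrt m}\longrightarrow\sup_{0<s<s_+}\frac{\psi(s)-\gamma}{s}.$$
*The limit is positive for $\gamma<\gamma^*$ and negative for $\gamma>\gamma^*$.*

Thus, below the threshold the WWL matrix is positive definite for every $\beta>0$ at once, and above it the matrix is indefinite for all small $\beta$. The second conclusion extends to any data set that contains at least $(\gamma^*+\varepsilon)m$ samples on that graph.

## 5 Evaluation of the thresholds

We evaluate the formulas in a few cases. No simulation is involved.

**No propagation.** Let $H=0$, and let $V_n$ be the variance of the Gaussian assignment value $\max_\pi\sum_uZ_{u\pi(u)}$. Then $\bar\pi_{uv}=1/n$, $s_+=\infty$ and $\sigma^2=(V_n-1)/(2n^2)$. The only nonzero eigenvalue of $B$ is $1/(n\sqrt2)$. Substituting $s=n\sqrt2\,t$ gives
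$$\gamma^*=\sup_{t>0}\Big((2n-1)t-(V_n-1)t^2+\frac t{1+t}\Big)=\frac{(2n-1)^2}{4(V_n-1)}+\vartheta,\qquad0<\vartheta<1.$$
The Gaussian Poincaré inequality gives $V_n\le n$, so $\gamma^*>n$. Each partial derivative of the assignment value is an indicator of mean $1/n$. Talagrand's $L^1$–$L^2$ inequality [19] therefore gives $V_n\le Cn/\log n$, and so $\gamma^*\ge cn\log n$. Definiteness persists even when the number of graphs exceeds the number $nm$ of attribute values per graph.

**Effect of propagation.** For a single unweighted edge, $\Phi=((H+1)g_1+|g_2|)/(2\sqrt{H+2})$ with independent standard Gaussians $g_1,g_2$. Again $s_+=\infty$, and
$$\gamma^*=\sup_{t>0}\Big((H+3)t-\big(1-\tfrac2\pi\big)t^2+\frac{(H+1)t}{1+(H+1)t}\Big).$$

| $H$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\gamma^*$ | 7.00 | 11.92 | 18.15 | 25.74 |

Propagation can also remove the linear threshold altogether. For $H=1$, the three-node path with weights $1$ and $1/2$ is not tied, so Theorem 5(b) applies.

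**Optimality of Theorem 4.** Substituting $u=1/s$ in (4) shows that
$$\big|\zeta_N-\delta+2\sqrt N\|T\|_F\big|\le N\|T\|.$$
Take $\Gamma=\{\pm I\}$ and the standard Gaussian. Then $T$ comes from the kernel $|\langle x,y\rangle|$, with $\delta\sim d$ and $\|T\|_F^2\sim(1-2/\pi)d$. On radial functions, $T$ has rank one and norm $O(d^{-1/2})$. Its other nonzero eigenvalues belong to spherical harmonics of positive even degree and have multiplicity at least $d(d-1)/2$. Hence $\|T\|=O(d^{-1/2})$, and the sample stops being Euclidean at $N\sim d/(4-8/\pi)$. The order $\delta$ in Theorem 4 cannot be improved in general.

## 6 Conclusion

Under concentration, the roots of the expected characteristic polynomial give the typical position of every eigenvalue of a kernel matrix. This makes kernels defined by an optimisation problem accessible to exact analysis. For Gaussian attributes, it confirms the explanation proposed in [1] for the definiteness of WWL matrices and identifies the sample size at which that explanation ends.

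Several questions remain open. Theorem 5 keeps the graph size fixed and assumes independent attributes, so it does not certify any particular benchmark. For mixtures that include tied graphs, it places the threshold only between the orders $\sqrt m$ and $m$. Finally, we have not tried to optimise the exponent $1/8$ in Theorem 2.

## A Appendix

### A.1 Proof of Theorem 1

**Real roots.** Suppose first that each $X_i$ takes finitely many values. Form a symmetric matrix indexed by the pairs $(i,\xi)$, where $\xi$ is a value of $X_i$. Its entry at $((i,\xi),(j,\xi'))$ is the value of $K_{ij}$ when $X_i=\xi$ and $X_j=\xi'$, and it is $0$ if $i=j$ and $\xi\ne\xi'$.

After adding $cI$ for a large $c$, this is the Gram matrix of some vectors $v_{i,\xi}$. Thus $K+cI$ is the Gram matrix of the independent vectors $v_i=v_{i,X_i}$. Its characteristic polynomial agrees with that of $\sum_iv_iv_i^\top$ up to a power of the variable. By Proposition 1, $p$ is real-rooted, and this holds for *every* choice of laws of the $X_i$ on these finite sets.

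**The inequality.** Let $\varsigma$ be the sign of $p(x)$, and define
$$q_i(z)=\varsigma\,\mathbb E[\det(K-zI)\mid X_1,\dots,X_i],\qquad0\le i\le N.$$
Fix an outcome with $q_{i-1}(x)>0$ and $q_i(x)>0$. For $t\in[0,1]$, the polynomial $(1-t)q_{i-1}+tq_i$ is, up to sign, another expected characteristic polynomial. It arises by freezing $X_1,\dots,X_{i-1}$ and mixing the law of $X_i$ with a point mass. It is therefore real-rooted.

Its leading coefficient does not depend on $t$, so its roots move continuously. It is positive at $x$, so no root crosses $x$. Hence $q_{i-1}$ and $q_i$ have equally many roots below $x$.

It follows that the event $\mathcal F=\{q_i(x)>0\text{ for all }i\}$ is contained in $\mathcal E_x$. Let $\iota$ be the first index with $q_\iota(x)\le0$, or $\iota=N$ if there is none. Since $q_i(x)$ is a martingale, optional stopping gives
$$|p(x)|=\mathbb Eq_\iota(x)\le\mathbb E[q_N(x)\mathbf 1_{\mathcal F}]\le\mathbb E\big[|\det(K-xI)|\,\mathbf 1_{\mathcal E_x}\big].$$

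**General samples.** Choose increasing finite $\sigma$-algebras $\mathcal A_i^r\subset\sigma(X_i)$ such that $K$ is measurable with respect to their join over all $i$ and $r$. By independence, $K^r=\mathbb E[K\mid\mathcal A_1^r\vee\dots\vee\mathcal A_N^r]$ is a sample matrix of finitely valued variables. It converges to $K$ in every $L^q$ with $q<\infty$.

The expected characteristic polynomials therefore converge, and so do their roots. Thus $p$ is real-rooted, and the number $k$ of roots below $x$ is eventually constant. The function
$$M\mapsto|\det(M-xI)|\,\mathbf 1\{M\text{ has exactly }k\text{ eigenvalues below }x\}$$
is continuous and of polynomial growth, so the inequality passes to the limit. ∎

### A.2 Proof of Theorem 2

By scaling, assume that $L=1$. We first show that little cancellation occurs in $\mathbb E\det(K-zI)$ away from the real axis. The argument converts a one-sided bound on a harmonic function into a two-sided one, in the spirit of classical estimates of Cartwright and Matsaev.

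**Lemma 3.** *If $\operatorname{Im}z=\eta\ge N^{-1/2}$, then $\mathbb E|\det(K-zI)|^2\le e^{17/\eta^2}|p(z)|^2$.*

*Proof.* For $z=x+iy$ with $y>0$, let $F_z=\log|\det(K-zI)|$. The function $t\mapsto\log|t-z|$ is $\frac1{2y}$-Lipschitz on $\mathbb R$. By the Hoffman–Wielandt inequality, $F_z$ is $\frac{\sqrt N}{2y}$-Lipschitz in $K$. Hence, for $a>0$,
$$\mathbb E\,e^{a(F_z-\mathbb EF_z)}\le e^{a^2/(4y^2)}\qquad\text{if }y\ge\frac a{2\sqrt N}.\tag{7}$$
Because $p$ is real-rooted, $v(z)=\mathbb EF_z-\log|p(z)|$ is harmonic in the upper half-plane. Since $|p(z)|\le\mathbb Ee^{F_z}$, inequality (7) gives $v(x+iy)\ge-1/(4y^2)$ for $y\ge1/(2\sqrt N)$.

Fix $y\ge N^{-1/2}$. The function $u=v+1/y^2$ is nonnegative and harmonic on $\{\operatorname{Im}z>y/2\}$. By the Poisson representation, $(t-y/2)\,u(x+it)$ is nondecreasing in $t$. Thus $u(x+iy)\le3u(x+2iy)$, that is,
$$v(x+iy)\le3v(x+2iy)+2/y^2.$$
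Iterating $r$ times gives
$$v(x+iy)\le3^rv(x+2^riy)+\frac2{y^2}\sum_{j<r}\Big(\frac34\Big)^j.$$
As $t\to\infty$,
$$2v(x+it)=\sum_k\mathbb E\log\Big(1+\frac{(\lambda_k-x)^2}{t^2}\Big)-\sum_k\log\Big(1+\frac{(\rho_k-x)^2}{t^2}\Big)=O(t^{-2}).$$
Letting $r\to\infty$ therefore gives $v(x+iy)\le8/y^2$. Combining this with (7) for $a=2$ proves the lemma. ∎

Put $\eta=N^{-3/8}$ and $\Delta=35N^{-1/8}$. We have $|\det(K-xI)|\le|\det(K-(x+i\eta)I)|$. Theorem 1, the Cauchy–Schwarz inequality and Lemma 3 then give
$$\mathbb P(\mathcal E_x)\ge e^{-17/\eta^2}\,\frac{|p(x)|^2}{|p(x+i\eta)|^2}.$$
The function
$$\log\frac{|p(x+i\eta)|^2}{|p(x)|^2}=\sum_k\log\Big(1+\frac{\eta^2}{(x-\rho_k)^2}\Big)$$
is nonnegative and has integral $2\pi N\eta$ over $\mathbb R$. So every open interval of length $\Delta$ contains a point $x$ with $p(x)\neq0$ and
$$\mathbb P(\mathcal E_x)\ge\exp\Big(-\frac{17}{\eta^2}-\frac{2\pi N\eta}\Delta\Big)>\exp(-17.2\,N^{3/4}).\tag{8}$$

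Suppose that $\rho_k>\mathbb E\lambda_k+2\Delta$, and choose such an $x$ in $(\rho_k-\Delta,\rho_k)$. On $\mathcal E_x$, fewer than $k$ eigenvalues lie below $x$, so $\lambda_k>x>\mathbb E\lambda_k+\Delta$. Since $\lambda_k$ is 1-Lipschitz, (2) gives
$$\mathbb P(\mathcal E_x)\le\exp\big(-N\min\{\Delta^2/4,\;\Delta/2\}\big)\le\exp(-17.5\,N^{3/4}).$$
This contradicts (8). Applying the same argument to $-K$ excludes $\rho_k<\mathbb E\lambda_k-2\Delta$. The probability statement follows from (2) with $t=N^{-1/8}$ and a union bound. ∎

### A.3 Proof of Lemma 1

Perturb $(X_i)$ in the direction $(h_i)$. The derivative of $K$ is $R+R^\top-\operatorname{diag}R$, where the $i$-th row of $R$ is $h_i^\top J_i$. Its Frobenius norm is at most $\Lambda|h|$, with $\Lambda=2\max_i\|J_i\|$. Thus $|\nabla(F\circ K)|\le\Lambda$ almost everywhere for each 1-Lipschitz $F$.

A union bound over $i$ and over a $\frac12$-net of the unit sphere with at most $5^N$ points gives
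$$\mathbb P\big(\Lambda>4b+4\kappa(3\sqrt N+t)\big)\le e^{-t^2/2}.$$
For $L=C(b\sqrt N+\kappa N)$ with $C$ large, it follows that $\mathbb E\exp(N^2\Lambda^2/L^2)\le e^N$. For $|\theta|\le N/L$, inequality (1) and Jensen's inequality now yield
$$\mathbb Ee^{\theta(F-\mathbb EF)}\le\mathbb Ee^{\theta^2\Lambda^2}\le\big(\mathbb Ee^{N^2\Lambda^2/L^2}\big)^{\theta^2L^2/N^2}\le e^{\theta^2L^2/N}.\qquad∎$$

### A.4 Proof of Lemma 2

**The generating function.** Expand $\det(K-zI)$ over permutations. Different cycles involve independent samples. A fixed point has expectation $a=\delta-z$, and a cycle of length $l\ge2$ contributes $(-1)^{l-1}\operatorname{tr}T^l$. The exponential formula gives the generating function
$$f(t)=\exp\Big(at+\sum_{l\ge2}\frac{(-1)^{l-1}}{l}\,t^l\operatorname{tr}T^l\Big),$$
which is (5). In particular, $\chi_j$ is monic and $\chi_j'=j\chi_{j-1}$.

**Interlacing.** Define monic polynomials $\chi_j^k$ by $f(t)/(1+\tau_kt)=\sum_j\chi_j^k(a)t^j/j!$. Then
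$$\chi_j=\chi_j^k+\tau_k(\chi_j^k)',\qquad(\chi_j^k)'=j\chi_{j-1}^k.$$
Each $\chi_j^k$ is a limit of polynomials obtained from $a^j$ by real translations and operators $1+\tau\partial_a$ with $\tau$ real. These operations preserve real-rootedness. For a real-rooted $q$ and real $\tau$, the polynomial $q'$ interlaces $q+\tau q'$, because $q$ and $q+\tau q'$ have the same leading term and agree at the roots of $q'$. Hence $\chi_{N-1}^k$ interlaces $\chi_N$, as does $\chi_{N-1}$.

For $z<\rho_1$ and $a=\delta-z$, put
$$s=\frac{\chi_N'(a)}{\chi_N(a)}=\sum_{i=1}^N\frac1{\rho_i-z},\qquad s'=\sum_{i=2}^N\frac1{\rho_i-z},\qquad t_k=\frac{(\chi_{N-1}^k)'(a)}{\chi_{N-1}^k(a)}.$$
Interlacing gives $s'\le t_k\le s$ and $1+\tau_kt_k=\chi_{N-1}(a)/\chi_{N-1}^k(a)>0$.

**An identity.** We have $f'=af-t\sum_k\tau_k^2f/(1+\tau_kt)$. Comparing coefficients of $t^{N-1}$ gives $\chi_N=a\chi_{N-1}-\sum_k\tau_k^2(\chi_{N-1}^k)'$. Dividing by $\chi_{N-1}$, we obtain
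$$z=\delta-\frac Ns-\sum_k\frac{\tau_k^2t_k}{1+\tau_kt_k}.\tag{9}$$
Note that $t/(1+\tau t)$ increases with $t$ as long as $1+\tau t>0$.

**Lower bound.** As $z$ runs through $(-\infty,\rho_1)$, the number $s$ takes every positive value. If $s$ is admissible, then (9) and $t_k\le s$ show that $z$ is at least the objective of (4) at $s$. Hence $\rho_1\ge\zeta_N$.

**Upper bound.** Take $z=\rho_1-\varepsilon$. Since $s'\le t_k$ for all $k$, the number $s'$ is admissible, and (9) gives
$$z\le\zeta_N+\frac N{s'}-\frac Ns=\zeta_N+\frac N{\varepsilon ss'}.$$
The roots have mean $\delta$, so $R=\delta-\rho_1\ge0$. By Cauchy–Schwarz, $s\ge N/(R+\varepsilon)$ and $s'\ge(N-1)^2/(N(R+\varepsilon))\ge N/(4(R+\varepsilon))$. Therefore
$$\rho_1\le\zeta_N+\varepsilon+\frac{4(R+\varepsilon)^2}{\varepsilon N}.$$
Take $\varepsilon=R/\sqrt N$, or let $\varepsilon\to0$ if $R=0$. ∎

### A.5 Proof of Theorem 3

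The margin is the smallest eigenvalue of the compression of $K$ to $\mathbf 1^\perp$, and $\mathbb EK=\delta I$. Apply (2) to $\pm c^\top Kc$ for $c$ in a $\frac14$-net of the unit sphere with at most $9^N$ points [20]. For $t\ge2$ this gives
$$\mathbb P(\|K-\delta I\|>2Lt)\le2\cdot9^Ne^{-Nt/2}.$$
The choice $t=8$ proves (a). Integrating gives $\mathbb E\|K-\delta I\|\le CL$, so $\delta-\rho_1\le CL$ by Theorem 2.

For (b), let $\rho'$ be the smallest root of $z\mapsto\chi_{N-1}(\delta-z)$. By interlacing, $\rho'\ge\rho_1$. Lemma 2, applied with $N-1$ samples, gives $|\rho'-\zeta_{N-1}|\le CL/\sqrt N$.

For each $r>0$, the matrix $K+r\mathbf 1\mathbf 1^\top$ is an $L$-concentrated sample matrix. Since $T$ annihilates constants, the added term multiplies the generating function (5) by $1+rt$. The expected characteristic polynomial is thus $\chi_N+rN\chi_{N-1}$, evaluated at $\delta-z$.

As $r\to\infty$, its smallest root tends to $\rho'$, while $\lambda_1(K+r\mathbf 1\mathbf 1^\top)$ tends to $\operatorname{mar}(\mathbf D)$. The bounds of Theorem 2 do not depend on $r$. By Fatou's lemma, $|\operatorname{mar}(\mathbf D)-\rho'|\le71LN^{-1/8}$ with the stated probability. ∎

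### A.6 Proof of Theorem 4

Almost every $x$ has trivial stabiliser. For such an $x$, the convex cone
$$\mathcal C_x=\{y:\langle x,y\rangle\ge\langle x,gy\rangle\text{ for all }g\in\Gamma\}$$
contains exactly one point $y^*$ of almost every orbit $\Gamma y$. We have $D(x,y)=|x-y^*|^2/2$ and $\nabla_xD(x,y)=x-y^*$. By invariance, $Y^*$ has the law $\mu$ conditioned on $\mathcal C_x$. Thus the optimally aligned sample is again strongly log-concave.

Let $r(x)=(\mathbb E|x-Y^*|^2)^{1/2}=(\mathbb E\,d_\Gamma(x,Y)^2)^{1/2}$. This function is 1-Lipschitz, and $\mathbb Er(X)\le\sqrt{2\delta}$.

Condition on $X_i=x$. The $i$-th column of $J_i$ is $2(x-\mathbb EY^*)$, which has norm at most $2r(x)$. The other columns are the independent centred vectors $X_j^*-\mathbb EY^*$. For a unit vector $c$, the quantity
$$\Big|\sum_{j\ne i}c_j(X_j^*-\mathbb EY^*)\Big|$$
is a 1-Lipschitz function of $(X_j^*)_{j\ne i}$ with mean at most $r(x)$. Applying concentration to it and to $r(X_i)$ gives
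$$\mathbb P\big(|J_ic|>3\sqrt{2\delta}+4t\big)\le2e^{-t^2/2}.$$
Lemma 1 yields $L=C(\sqrt{N\delta}+N)$. If $N\le c\delta$ with $c$ small, then $16L<\delta$, and Theorem 3(a) with Schoenberg's theorem gives the embedding. For $N\le2$ the embedding is trivial.

In the Gaussian case, $Y^*$ has differential entropy $\frac d2\log(2\pi e)-\log|\Gamma|$. Gaussians maximise entropy for a given second moment, so this is at most $\frac d2\log(2\pi e\,r(x)^2/d)$. Hence $2\delta=\mathbb Er(X)^2\ge d|\Gamma|^{-2/d}$. ∎

### A.7 Proof of Theorem 5

In this section, constants may depend on the graphs and on $H$. For node embeddings $x_u$ and $y_v$ from two different samples, write
$$|x_u-y_v|^2=m(\nu_u+\nu_v+\varepsilon_{uv}).$$
Each $\varepsilon_{uv}$ is an average of $m$ i.i.d. centred subexponential variables. Hence $\sqrt m\,\varepsilon_{uv}$ has bounded moments. By Bernstein's inequality, for fixed $\varepsilon_0>0$,
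$$\mathbb P\big(|\varepsilon_{uv}|\le\varepsilon_0\text{ for all pairs of samples and nodes}\big)\ge1-CN^2e^{-cm}.\tag{10}$$

#### A.7.1 Parts (a) and (b)

Order the nodes of each graph by increasing $\nu$. By concavity, the costs $c_{uv}=\sqrt{\nu_u+\nu_v}$ satisfy the Monge inequalities
$$c_{uv}+c_{u'v'}\le c_{uv'}+c_{u'v}\qquad(u<u',\ v<v').$$
For any costs with this property, the order-preserving transport plan is optimal [21]. If $G_i$ has $n_i$ nodes, this plan matches node $\lceil n_it\rceil$ of $G_i$ to node $\lceil n_jt\rceil$ of $G_j$, for $t\in(0,1]$.

For (a), let $q_i(t)$ be the value of $\nu$ at node $\lceil n_it\rceil$ of $G_i$. The optimal cost for $(c_{uv})$ is $w_{ij}=\int_0^1\sqrt{q_i+q_j}\,dt$, and $w_{ii}\ge\sqrt2$. The representation $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-rx})r^{-3/2}dr$ shows that $c^\top wc\le0$ whenever $\sum_i c_i=0$.

For $i\ne j$, the error $E_{ij}=\mathbf D_{ij}-\sqrt m\,w_{ij}$ is at most $\sqrt m\max_{u,v}|\varepsilon_{uv}|$ in absolute value. Setting $E_{ii}=0$, we obtain
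$$\operatorname{mar}(\mathbf D)\ge\sqrt{2m}-\|E\|_F,\qquad\mathbb E\|E\|_F^2\le CN^2.$$
This proves (a).

For (b), all Monge inequalities are strict. For small $\varepsilon_0$, they therefore hold for the true costs on the event in (10). On that event,
$$\mathbf D_{ij}=\int_0^1\big|x^i_{\lceil n_it\rceil}-x^j_{\lceil n_jt\rceil}\big|\,dt\qquad\text{for all }i,j.$$
This is an average of Euclidean distance matrices, each of which is cnd [14]. ∎

#### A.7.2 Part (c)

**Nondegeneracy.** The matrix $2P-I$ is similar to a symmetric matrix and has absolute row sums at most $1$. So the eigenvalues of $P$ lie in $[0,1]$. The map $Z\mapsto\sum_hP^hZ(P^h)^\top=(\langle M_{uv},Z\rangle)_{uv}$ therefore has all eigenvalues at least $1$, and the $M_{uv}$ are linearly independent.

It follows that the linear forms $\ell_\pi$ are distinct, so the maximiser $\pi^*(Z)$ is almost surely unique. Since $|\mathcal S|\ge2$, the function $\Phi$ is not affine, and so $\sigma^2>0$. Hence $0<\gamma^*\le\omega^2/(4\sigma^2)$.

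The limit in (c) is clearly positive for $\gamma<\gamma^*$. For $\gamma>\gamma^*$ it is negative, because $(\psi(s)-\gamma)/s\le\min\{(\gamma^*-\gamma)/s,\ \omega-\sigma^2s\}$. It remains to prove convergence.

**Step 1: truncation.** For attribute matrices $A,A'$, put $a_u(A)=\langle M_{uu},AA^\top\rangle/m-\nu_u$. Then
$$\varepsilon_{uv}=a_u(A)+a_v(A')-\frac2m\langle M_{uv},AA'^\top\rangle.$$
Choose smooth functions $\varphi_u$ on $\mathbb R$, with bounded derivatives of orders one to three, that equal $\sqrt{2\nu_u+\varepsilon}$ for $|\varepsilon|\le1$. Let $\Pi$ be the nearest-point projection onto the ball $\{\|A\|_F\le2\sqrt{nm}\}$. Define
$$W(A,A')=\frac{\sqrt m}n\min_{\pi\in\mathcal S}\sum_u\varphi_u(\varepsilon_{u\pi(u)}),\qquad D(A,A')=W(\Pi A,\Pi A').$$
We have $2\sqrt{\nu+\nu'}\ge\sqrt{2\nu}+\sqrt{2\nu'}$, with equality only for $\nu=\nu'$. So when all $\varepsilon_{uv}$ are small, every optimal assignment lies in $\mathcal S$. Also $\mathbb P(\Pi A\ne A)\le e^{-cm}$. By (10), $D$ agrees with the GWD on all pairs of distinct samples with probability tending to one. We apply Theorem 3 to $D$.

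**Step 2: concentration.** For $A,A'$ in the ball and a minimising $\pi$,
$$\nabla_AW=\frac2{n\sqrt m}\sum_u\varphi_u'(\varepsilon_{u\pi(u)})\big(M_{uu}A-M_{u\pi(u)}A'\big).$$
This has norm $O(1)$. Subtract from it the matrix $\frac2{n\sqrt m}\sum_u\varphi_u'(a_u(A))M_{uu}A$, which does not depend on $A'$. The inner product of the difference with any $V$ of unit Frobenius norm is bounded in absolute value by
$$C\max_v|a_v(A')|+\frac Cm\|AA'^\top\|_F+\frac C{\sqrt m}\|VA'^\top\|_F.$$

Let $A'$ be the projection of a Gaussian matrix. Then each term has sub-Gaussian norm $O(m^{-1/2})$. For the first term, this follows from Bernstein's inequality, the bound on $\mathbb P(\Pi A\ne A)$, and the boundedness of $a_v$ on the ball. The other two terms are dominated by norms of Gaussian vectors of dimension $n^2$. Passing from $W$ to $D$ multiplies the gradient by a contraction that depends only on the first argument.

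Thus, given the $i$-th sample, the columns $j\ne i$ of $J_i$ are independent centred vectors in $\mathbb R^{nm}$ with sub-Gaussian norm $O(m^{-1/2})$. A combination of them with unit coefficient vector is again sub-Gaussian with norm $O(m^{-1/2})$. Its length therefore exceeds $Cm^{-1/2}(\sqrt{nm}+t)$ with probability at most $2e^{-t^2/2}$ [20]. The $i$-th column has norm $O(1)$.

Lemma 1 applies with $b=O(1)$ and $\kappa=O(m^{-1/2})$, so $L=O(\sqrt m)$. By Theorem 3(b),
$$\operatorname{mar}(\mathbf D)=\zeta_{N-1}+o(\sqrt m)\qquad\text{in probability.}\tag{11}$$

**Step 3: expansion of the kernel.** Write $A=\sqrt m\,S^{1/2}O$ with $S=AA^\top/m$. The matrix $O$ is uniform among matrices with orthonormal rows and is independent of $S$. Put
$$\alpha_u=\sqrt m\,a_u(A),\qquad\Delta=S^{1/2}-I,\qquad U=\sqrt m\,OO'^\top,$$
with primes referring to $A'$. The vector $\alpha$ is centred with covariance $\Xi$. All moments of $\alpha$, $\sqrt m\,\Delta$ and $U$ are bounded. The matrix $U$ is independent of $(S,S')$, has entries that are orthonormal in $L^2$, and converges in law to $Z$.

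We have $AA'^\top/\sqrt m=(I+\Delta)U(I+\Delta')$. Taylor's formula therefore gives, in $L^2$,
$$-D=-\sqrt m\,\omega-h(\alpha)-h(\alpha')+\max_{\pi\in\mathcal S}\big(\ell_\pi(U)+R_\pi\big)+O(1/m).$$
Here $h(\alpha)=\frac1{2n}\sum_u\alpha_u/\sqrt{2\nu_u}$ and
$$R_\pi=\ell_\pi(\Delta U+U\Delta')+\frac1{8n\sqrt m}\sum_u\frac{\big(\alpha_u+\alpha'_{\pi(u)}-2\langle M_{u\pi(u)},U\rangle\big)^2}{(2\nu_u)^{3/2}}.$$
The variables $\sqrt m\,R_\pi$ have bounded moments. The gap between the two largest values of $\ell_\pi(U)$ converges in law to an almost surely positive variable. So the maximum is attained at $\pi^*(U)$ with probability tending to one, and
$$-D=-\sqrt m\,\omega-h(\alpha)-h(\alpha')+\Phi(U)+R_{\pi^*(U)}+o(m^{-1/2})\qquad\text{in }L^2.\tag{12}$$
In particular, $\delta=\sqrt m\,\omega+O(1)$.

**Step 4: the spectrum of $T$.** The operator $T$ commutes with the action of $SO(m)$ on attribute vectors. It therefore preserves the space $\mathcal I$ of functions of $S$ and its orthogonal complement.

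On $\mathcal I$, average (12) over $U$. Double centring removes every term that depends on only one of $S$ and $S'$. What remains is $m^{-1/2}\alpha^\top Q\alpha'+o(m^{-1/2})$. So, up to a uniform error $o(1)$, the eigenvalues of $\sqrt m\,T$ on $\mathcal I$ are those of $Q\Xi$ together with zeros.

On $\mathcal I^\perp$, put $B_m=\mathbb E[U\Phi(U)]$, which tends to $B$. By (12), $T=T_1+T_2+T_3$ on this space, where $T_1$ has kernel $\langle B_m,U\rangle$, the operator $T_2$ has kernel
$$\Psi(U)=\Phi(U)-\mathbb E\Phi(U)-\langle B_m,U\rangle,$$
and $\|T_3\|_F=O(m^{-1/2})$. All three are self-adjoint and commute with $SO(m)$.

We use two standard facts. First, for large $m$, every nontrivial irreducible representation of $SO(m)$ is either the standard one, of dimension $m$, or has dimension at least $m(m-1)/2$. Second, by Frobenius reciprocity, the copies of the standard representation among the functions of $O$ span exactly the linear functions of $O$.

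- The functions $\sqrt m\,O_{ua}$ are orthonormal. So the nonzero eigenvalues of $\sqrt m\,T_1$ are those of $B_m$, each repeated $m$ times.
- The operator $T_2$ annihilates linear functions of $O$. Indeed, by symmetry, the vector $\mathbb E[\Psi(U)O'_v\mid O]$ lies in the row span of $O$, and its coefficients are $m^{-1/2}\mathbb E[\Psi(U)U_{uv}]=0$. So each nonzero eigenvalue of $T_2$ has multiplicity at least $m(m-1)/2$. Since $\|T_2\|_F^2\to\sigma^2$, we get $\|T_2\|=O(1/m)$.
- Each nonzero eigenvalue of $T_3$ has multiplicity at least $m$, so $\|T_3\|=O(1/m)$.

By Weyl's inequality, the eigenvalues of $\sqrt m\,T$ consist, up to a uniform error $o(1)$, of $m$ copies of each $b_k$, one copy of each eigenvalue of $Q\Xi$, and zeros. Moreover, $\|T\|_F^2\to\|B\|_F^2+\sigma^2$. Hence the squares of the $\tau_k$ in the last group sum to $\sigma^2+o(1)$.

**Step 5: the limit.** Replace $s$ by $s\sqrt m$ in (4), and put $\gamma_m=(N-1)/m$. Then $\zeta_{N-1}/\sqrt m$ is the supremum of
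$$z_m(s)=\frac\delta{\sqrt m}-\frac{\gamma_m}s-\sum_k\frac{\tau_k^2s}{1+\sqrt m\,\tau_ks}$$
over an interval $(0,s_m)$. By Step 4, $1/s_m\to1/s_+$. Also, for each $s_0<s_+$, the sum converges uniformly on $(0,s_0]$ to $\sigma^2s+\sum_kb_k^2s/(1+b_ks)$. Hence
$$\sup_{0<s\le s_0}z_m(s)\longrightarrow\sup_{0<s\le s_0}\frac{\psi(s)-\gamma}s.$$
The sum increases with $s$. For $s_0<s<s_m$, we therefore have $z_m(s)\le z_m(s_0)+\gamma_m(1/s_0-1/s_m)$. Letting $m\to\infty$ and then $s_0\to s_+$ gives
$$\frac{\zeta_{N-1}}{\sqrt m}\longrightarrow\sup_{0<s<s_+}\frac{\psi(s)-\gamma}s.$$
Together with (11), this proves (c). ∎
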